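# Nearly Data-Independent Iteration Counts of Default-Step Kernel-Based Interior-Point Methods for $P_*(\kappa)$-LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known iteration bounds for kernel-based interior-point methods describe the worst case. We ask how much the actual number of iterations depends on the problem. We study the generic method for $P_*(\kappa)$-Linear Complementarity Problems with an eligible kernel function, the default steplength and a starting point on the central path. The update parameter is fixed, the threshold is proportional to the dimension, and the kernel and parameters satisfy a scalar stability inequality. We prove that, after a bounded initial phase, every outer iteration on every problem takes between $(1-o(1))N_*$ and $(16/15+o(1))N_*$ steps as the dimension grows, where $N_*$ is an explicit integral. For the usual logarithmic and exponential barrier terms, $16/15$ can be replaced by $1$. In this setting the result lowers the published exponents for subquadratic kernels with rational or exponential barrier terms, and it covers eligible kernels that are not standard. An example shows that the conclusion can fail by a power of the dimension when the stability inequality is reversed.

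**Key words.** Linear complementarity problems, $P_*(\kappa)$-matrix, Interior-point methods, Kernel functions, Asymptotic iteration count

## 1. Introduction

For $M\in\mathbf R^{n\times n}$ and $\mathbf q\in\mathbf R^n$, the Linear Complementarity Problem (LCP) asks for vectors satisfying

$$s=Mx+\mathbf q,\qquad x,s\ge0,\qquad xs=0, \tag{1.1}$$

where $xs$ is the componentwise product. Kojima *et al.* [4] developed Interior-Point Methods (IPMs) for (1.1) with a $P_*(\kappa)$-matrix. Ma, Végh and Vladu [6] recently showed that $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ Newton steps suffice to reduce the gap by a constant factor.

A large part of the literature concerns one particular long-step scheme, in which a univariate kernel function determines the direction, the neighborhood and a default steplength. Peng *et al.* [7] analyzed such methods for self-regular kernels. Bai *et al.* [1] introduced the eligible kernel functions (EKFs), and Lesaja and Roos [5] extended their analysis to $P_*(\kappa)$-LCPs. Darvay *et al.* [3] obtained closed-form upper bounds for a subclass, the Standard Kernel Functions (SKFs). Their long-step bounds favor the growth term $\frac{t^{p+1}-1}{p+1}$ with $p=1$ over those with $p<1$. They also exhibit EKFs outside their class for which no complexity result was available.

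Such comparisons rank kernels by upper bounds. They leave open what the method does on a given problem, and in particular whether some problems are much easier for it than others. This is the question we address.

Two earlier results are close to it. Wu *et al.* [9] give an exact, data-independent iteration count for a full-Newton method. That method takes one step per update, so its count is fixed by the update schedule. In a long-step method, the length of each inner loop is decided by a test on the iterate. Bruin *et al.* [2] observed that deleting the second-order term from primal-dual affine scaling leaves a recursion that does not involve the data, and they compared it with the true method experimentally. We also use a data-free recursion, and we bound the deleted terms over an arbitrarily long run. Lower bounds for long-step methods, such as that of Todd and Ye [8], rely on specially constructed problems, whereas ours holds for all problems.

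We assume a start on the central path, the default steplength and the parameter conditions of Definition 3.3. Then the number of steps per update is given by an explicit integral, up to a factor that is asymptotically at most $16/15$. Its order is

$$(1+2\kappa)\,\psi''\bigl(\rho(\sqrt\tau)\bigr),$$

where $\psi$ is the kernel, $\tau$ is the threshold and $\rho$ inverts $-\frac12\psi'$ on $(0,1]$. Thus only the barrier behavior of $\psi$ affects the order. For $\tau$ proportional to $n$, the factor $n^{\frac{p+q}{q(p+1)}}$ of [3] for rational barriers of degree $q$ becomes $n^{\frac{q+1}{2q}}$, and the factor $n^{\frac1{p+1}}$ for exponential barriers becomes $\sqrt n$. For $p<1$ this requires $\tau/n$ to lie below a critical constant, which we show to be sharp. These results concern the kernel-based method and do not improve the general bound of [6].

Section 2 recalls the method, and Section 3 describes the kernels and parameters. Section 4 contains the main theorem and its proof. Section 5 evaluates the count for specific kernels, and Section 6 concludes. The sharpness result is proved in the Appendix.

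We write $\mathbf e$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. The notation $f\asymp g$ means that $f/g$ lies between two positive constants, and $f\sim g$ means $f/g\to1$.

## 2. The generic IPM with the default steplength

Let $\kappa\ge0$. The matrix $M$ is a $P_*(\kappa)$-matrix if

$$x^TMx\ge-4\kappa\sum_{i=1}^n\max\{x_i(Mx)_i,0\}\qquad\text{for all }x\in\mathbf R^n. \tag{2.1}$$

For a strictly feasible pair $(x,s)$, a number $\mu>0$ and a kernel $\psi$, put

$$v=\sqrt{xs/\mu},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad r=\nabla\Psi(v),\qquad R=\|r\|.$$

Let $\rho$ be the inverse of $-\frac12\psi'$ on $(0,1]$, and let $\varrho$ be the inverse of $\psi$ on $[1,\infty)$. We abbreviate

$$K=1+2\kappa,\qquad \Phi(\sigma)=\psi''(\rho(\sigma)).$$

The search direction and the default steplength of [3, 5] are given by

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu vr,\qquad \alpha=\frac1{K\Phi(R)}. \tag{2.2}$$

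The linear system has a unique solution [4].

**Algorithm 2.1.** The input consists of $\psi$, $\kappa$, $\tau\ge1$, $\theta\in(0,1)$, $\varepsilon>0$ and a strictly feasible pair with $x^0s^0=\mu^0\mathbf e$. While $n\mu\ge\varepsilon$, perform the following *outer iteration*.

1. (*Update.*) Replace $\mu$ by $(1-\theta)\mu$ and recompute $v$.
2. (*Steps.*) While $\Psi(v)>\tau$, replace $(x,s)$ by $(x+\alpha\Delta x,\,s+\alpha\Delta s)$ and recompute $v$.

This is the method of [3] with a start on the central path, and we call it the *Algorithm*. Such a start can be obtained by embedding the problem in an artificial one; see [4] and [3, Section 2].

The number of outer iterations depends only on $\theta$ and $n\mu^0/\varepsilon$. It remains to determine $N_k$, the number of steps in the $k$-th outer iteration.

## 3. Eligible kernel functions and regular parameters

**Definition 3.1** ([1]). Let $\psi:(0,\infty)\to[0,\infty)$ be three times differentiable, with $\psi(1)=\psi'(1)=0$, $\psi''>0$, and $\psi(t)\to\infty$ as $t\to0$ and as $t\to\infty$. It is an EKF if

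- (EKF-a) $t\psi''(t)+\psi'(t)>0$ for $t<1$;
- (EKF-b) $\psi'''(t)<0$ for $t>0$;
- (EKF-c) $2\psi''(t)^2-\psi'(t)\psi'''(t)>0$ for $t<1$;
- (EKF-d) $\psi''(t)\psi'(\beta t)-\beta\psi'(t)\psi''(\beta t)>0$ for $t>1$, $\beta>1$.

By (EKF-b), $\psi'$ is concave. By (EKF-d), $\psi'(t)/\psi'(\beta t)$ increases for $t>1$ [3, Lemma 3.5]. The next lemma collects facts that are standard in [1, 5].

**Lemma 3.2.** *For $\sigma>0$, the functions $\Phi(\sigma)$ and $W(\sigma)=\sigma^2/\Phi(\sigma)$ are increasing, and $\Phi(\sigma)\ge\rho(\sigma)\Phi(\sigma)\ge2\sigma$. In particular,*

$$1\le\frac{\Phi(\sigma')}{\Phi(\sigma)}\le\Bigl(\frac{\sigma'}{\sigma}\Bigr)^2\qquad\text{for }0<\sigma\le\sigma'. \tag{3.1}$$

*Proof.* Both $\rho$ and $\psi''$ decrease, so $\Phi$ increases. At $t=\rho(\sigma)$ we have $W=\psi'(t)^2/(4\psi''(t))$, which decreases in $t$ by (EKF-c). The inequality $\rho\Phi\ge2\sigma$ is (EKF-a). ∎

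From now on,

$$\beta=(1-\theta)^{-1/2},\qquad t_*=\varrho(\tau/n).$$

An update multiplies $v$ by $\beta$, and $\Psi(t_*\mathbf e)=\tau$.

**Definition 3.3.** Let $\Lambda\ge2$ and let $\psi$ be an EKF. The tuple $(\psi,n,\theta,\tau)$ is *$\Lambda$-regular* if

- (R-a) $\theta\le1-1/\Lambda$ and $1/\Lambda\le\theta^2n/\tau\le\Lambda$;
- (R-b) $\psi''(t)\ge1/\Lambda$ and $\psi'(t)\le\Lambda(t-1)$ for $\frac{1+t_*}2\le t\le2\beta t_*$;
- (R-c) $\psi'(\beta t_*)\ge\beta^{1+1/\Lambda}\psi'(t_*)$.

**Remark 3.4.** (i) Fix $\psi$, $\theta$ and $\lambda>0$, and let $\tau=\lambda n$. Regularity holds with some $\Lambda$ independent of $n$ if and only if the *stability inequality*

$$\psi'(\beta t_*)>\beta\psi'(t_*) \tag{3.2}$$

holds.

(ii) If $t\psi''(t)>\psi'(t)$ for $t>1$, then $\psi'(t)/t$ increases there, and (3.2) holds for all $\theta$ and $\lambda$. This covers the kernels of [3] with $p=1$. For any EKF and any $\theta$, (3.2) holds for small $\lambda$, because $\psi'(1)=0$.

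(iii) For a fixed EKF, regularity also holds when $\theta^2n\asymp\tau$ and $\tau/n$ is small, since $t\psi''(t)/\psi'(t)\to\infty$ as $t\downarrow1$. This includes short-step parameters.

In the rest of this section and in Section 4, the constants $C,c>0$, and those implicit in $O$ and $\asymp$, depend only on $\Lambda$. Put

$$\omega=t_*-1,\qquad I=\bigl[1+\tfrac\omega2,\ \beta(1+2\omega)\bigr],\qquad L=\ln\frac{\psi'(\beta t_*)}{\psi'(t_*)}.$$

**Lemma 3.5.** *For a $\Lambda$-regular tuple, $\omega\asymp\theta\asymp\beta-1\asymp\sqrt{\tau/n}$. On $I$ we have $t\le C$, $\psi''(t)\asymp1$ and $\psi'(t)\asymp t-1\asymp\omega$. Moreover, $\ln\psi'$ is $(C/\omega)$-Lipschitz on $I$, and $L\ge c_0$ for some $c_0=c_0(\Lambda)>0$.*

*Proof.* By (EKF-b) and (R-b),

$$\frac{\omega^2}{2\Lambda}\le\psi(t_*)=\frac\tau n\le\omega\psi'(t_*)\le\Lambda\omega^2.$$

With (R-a), this gives the first claim. The interval $I$ is contained in the interval of (R-b), and $(t-1)\psi''(t)\le\psi'(t)$ for $t\ge1$. This gives the claims on $I$. Finally, $\psi'(\beta t_*)-\psi'(t_*)\ge(\beta-1)/\Lambda\ge c\,\psi'(t_*)$. ∎

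## 4. The iteration count of the *Algorithm*

Define

$$N_*=2K\int_{t_*}^{\beta t_*}\frac{\Phi\bigl(\sqrt n\,\psi'(t)\bigr)}{\psi'(t)}\,dt,\qquad \nu=\inf_{0<t\le\rho(\tau^{1/4})}\frac{t\psi''(t)}{|\psi'(t)|}. \tag{4.1}$$

By (EKF-a), $\nu\ge1$. Let $k_0$ be the least integer $k$ with $\beta^k>t_*$. Given the input $\kappa$, none of these quantities depends on $M$ or $\mathbf q$.

**Theorem 4.1 (Main Theorem).** *For every $\Lambda\ge2$ there are constants $C$ and $\tau_0$ with the following property. Let $(\psi,n,\theta,\tau)$ be $\Lambda$-regular with $\tau\ge\tau_0$. Apply the Algorithm to any $P_*(\kappa)$-LCP, starting on the central path. Then $k_0\le C$, $N_k=0$ for $k<k_0$, and every executed outer iteration $k>k_0$ satisfies*

$$\bigl(1-C\tau^{-1/4}\bigr)N_*\ \le\ N_k\ \le\ \bigl(1+C\tau^{-1/4}\bigr)\frac{16\nu^2}{16\nu^2-1}\,N_*. \tag{4.2}$$

*The upper bound also holds for $k=k_0$. Furthermore, $N_*\asymp K\Phi(\sqrt\tau)$.*

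**Remark 4.2.** Under these assumptions, a run with at least $2k_0$ outer iterations takes

$$\Theta\Bigl(\frac{1+2\kappa}{\theta}\,\psi''\bigl(\rho(\sqrt\tau)\bigr)\ln\frac{n\mu^0}{\varepsilon}\Bigr)$$

steps on every problem. In particular, no refined analysis can remove the factor $1+2\kappa$ for the default steplength.

The proof compares $v$ with a scalar $u$. Initially $u=1$. An update replaces $u$ by $\beta u$. A step of length $\alpha$ replaces $u$ by $S(u)$, where

$$S(t)=t-\tfrac\alpha2\psi'(t).$$

We use the quantities

$$D=\sum_{i=1}^n(u-v_i),\qquad P=\sum_{v_i<1}\psi(v_i),\qquad B^2=\sum_{v_i<1}r_i^2,\qquad \bar R=\sqrt n\,\psi'(u).$$

The quantity $D$ measures the distance from $v$ to $u\mathbf e$. A bound on $D$ alone does not determine the steplength, because a single small coordinate can dominate $R$. We use $P$ to control that effect.

### 4.1. The effect of one step

A subscript $+$ denotes the value after a step.

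**Lemma 4.3.** *A step preserves strict feasibility. We have $v,v_+\ge\rho(R)\mathbf e$ and $v_+=S(v)-\xi$, where $\xi\ge0$ and $\sum_i\xi_i\le\alpha R/8$. If $R\ge\tau^{1/4}$, then $\sum_i\xi_i\le\alpha R/(8\nu)$. At all times, $u\ge1$ and $v\le u\mathbf e$.*

*Proof.* We begin with the usual scaling, as in [5]. Let $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. Then $d_x+d_s=-r$, and $d_xd_s=\Delta x\Delta s/\mu\le r^2/4$ componentwise. By (2.1), $d_x^Td_s\ge-\kappa R^2$. Hence

$$\|d_x\|^2+\|d_s\|^2\le KR^2,\qquad \|d_x-d_s\|^2\le2KR^2. \tag{4.3}$$

Write $\rho=\rho(R)$. Since $\psi'(v_i)\ge-R$ and $\psi'(\rho)=-2R$, concavity gives $R\le\Phi(R)(v_i-\rho)$. That is, $v_i-\rho\ge K\alpha R$.

By (4.3), all components of $a=v+\alpha d_x$ and $b=v+\alpha d_s$ are therefore at least $\rho$. So the new point is strictly feasible, $v_+=\sqrt{ab}\ge\rho\mathbf e$ and $S(v)=(a+b)/2$. Consequently,

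$$0\le\xi_i=\frac{(a_i-b_i)^2}{2(\sqrt{a_i}+\sqrt{b_i})^2},\qquad \sum_i\xi_i\le\frac{2K\alpha^2R^2}{8\rho}=\frac{\alpha R}8\cdot\frac{2R}{\rho\,\Phi(R)}.$$

The last fraction is at most $1$, and at most $1/\nu$ if $R\ge\tau^{1/4}$.

Finally, $S'\ge1/2$ on $[\rho,\infty)$ and $S(1)=1$. Hence steps preserve $u\ge1$ and $v\le u\mathbf e$. Updates clearly do so as well. ∎

Since $0\le r_i\le\psi'(u)$ when $v_i\ge1$, we obtain the first of the inequalities

$$R^2\le\bar R^2+B^2,\qquad P\le\sum_{v_i<1}|r_i|(1-v_i)\le B\sqrt D. \tag{4.4}$$

The others follow from convexity, the Cauchy–Schwarz inequality and $(1-v_i)^2\le u-v_i$ for $v_i<1$.

**Lemma 4.4.** *Let $0<\zeta\le\frac12$. Every step satisfies*

$$D_+\le\Bigl(1-\frac{1-\zeta}2\,\alpha\psi''(u)\Bigr)D+\frac\alpha8\Bigl(\bar R+\frac{u\psi''(u)}{8\zeta}\Bigr). \tag{4.5}$$

*If $R\ge\tau^{1/4}$, it also satisfies*

$$P_+\le P-\frac\alpha4\Bigl(B^2-\frac{R^2}{16\nu^2}\Bigr). \tag{4.6}$$

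*Proof.* Let $Q=\sum_i(\psi'(u)-r_i)$. Lemma 4.3 gives $D_+\le D-\alpha Q/2+\alpha R/8$.

Put $h=2u\psi''(u)$, and let $H$ be the sum of $|r_i|$ over the indices with $r_i<-h$. By concavity, each term of $Q$ is at least $\psi''(u)(u-v_i)$. If $r_i<-h$, the term is at least $|r_i|\ge\psi''(u)(u-v_i)+|r_i|/2$. Thus

$$Q\ge\psi''(u)D+H/2.$$

The indices with $-h\le r_i<0$ contribute at most $hQ$ to $R^2$. Hence

$$R\le\bar R+\sqrt{hQ}+H\le\bar R+4\zeta Q+\frac h{16\zeta}+H.$$

It follows that

$$D_+\le D-\frac{\alpha(1-\zeta)}2Q+\frac{\alpha H}8+\frac\alpha8\Bigl(\bar R+\frac h{16\zeta}\Bigr).$$

Inserting the lower bound on $Q$ and using $(1-\zeta)/4\ge1/8$ proves (4.5).

For (4.6), let $\varphi=\psi$ on $(0,1]$ and $\varphi=0$ on $[1,\infty)$. On $[\rho(R),\infty)$, the derivative $\varphi'$ is Lipschitz with constant $\Phi(R)\le1/\alpha$.

A coordinate with $v_i<1$ moves by $\frac\alpha2|r_i|-\xi_i$. So $\varphi(v_i)$ changes by at most

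$$-|r_i|\Bigl(\frac\alpha2|r_i|-\xi_i\Bigr)+\frac1{2\alpha}\Bigl(\frac\alpha2|r_i|-\xi_i\Bigr)^2=-\frac{3\alpha}8r_i^2+\frac{|r_i|\xi_i}2+\frac{\xi_i^2}{2\alpha}\le-\frac\alpha4r_i^2+\frac{\xi_i^2}\alpha.$$

If $v_i\ge1$, then $S(v_i)\ge1$, and the new value of $\varphi$ is at most $\xi_i^2/(2\alpha)$. Summing and using $\|\xi\|\le\alpha R/(8\nu)$ proves (4.6). ∎

### 4.2. Upper bounds on $D$ and $P$

We now assume the hypotheses of Theorem 4.1, with $\tau_0$ sufficiently large, and fix $\zeta=1/(2\Lambda+2)$.

**Lemma 4.5.** *Consider $m$ consecutive steps of one outer iteration, with values $u_0>\dots>u_m$. Suppose that $1+\frac34\omega\le u_j\le\beta(1+2\omega)$ for $j<m$. Then these steps have $R_j\ge c\sqrt\tau\ge\tau^{1/4}$ and $\alpha_j\le C\tau^{-1/2}$, and $u_m\in I$. Moreover, for some $C_0=C_0(\Lambda)$,*

$$D_m\le e^{-(1-\zeta)T}D_0+C_0\sqrt\tau,\qquad\text{where}\quad T\ge\max\Bigl\{0,\ \ln\frac{\psi'(u_0)}{\psi'(u_m)}-C\tau^{-1/2}\Bigr\}. \tag{4.7}$$

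*Proof.* On $(0,u_j]$ we have $\psi''\ge1/\Lambda$, and so $\psi'^2\ge2\psi/\Lambda$. A step is taken only when $\Psi>\tau$. Hence $R_j^2\ge2\tau/\Lambda$ and $\alpha_j\le1/(2R_j)\le C\tau^{-1/2}$. Each step lowers $u$ by an amount $\asymp\alpha_j\omega$. Thus $u_m\in I$ and $\sum_j\alpha_j\le C$.

Let $T=\frac12\sum_j\alpha_j\psi''(u_j)$. Since $\bar R_j\asymp\sqrt\tau$, iterating (4.5) gives the bound on $D_m$.

By concavity, $\psi'(u_{j+1})\ge\psi'(u_j)\bigl(1-\frac12\alpha_j\psi''(u_{j+1})\bigr)$. Taking logarithms and summing, we get

$$\ln\frac{\psi'(u_0)}{\psi'(u_m)}\le T+\frac12\sum_j\alpha_j\bigl(\psi''(u_{j+1})-\psi''(u_j)\bigr)+C\sum_j\alpha_j^2.$$

The differences of $\psi''$ are nonnegative, and their sum is at most $C$. So the last two terms are $O(\max_j\alpha_j)=O(\tau^{-1/2})$. ∎

The next lemma shows that the errors do not accumulate over the outer iterations. It is the only place where (R-c) is used.

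**Lemma 4.6.** *From the $k_0$-th update on,*

$$u\in I,\qquad D\le C\sqrt\tau,\qquad P\le C\tau^{3/4},$$

*and all steps satisfy the hypothesis of Lemma 4.5. Whenever an outer iteration $k\ge k_0$ ends, $|u-t_*|\le C\omega\tau^{-1/4}$.*

*Proof.* Until the first step, $v=u\mathbf e=\beta^k\mathbf e$ and $D=P=0$. The first step therefore occurs in outer iteration $k_0$.

Set $\gamma=e^{-\zeta c_0/2}$ and $C_1=C_0/(1-\gamma)$. We prove by induction that $D\le C_1\sqrt\tau$ at the end of each outer iteration, and that $P\le C_2\tau^{3/4}$ at all times. The constant $C_2$ is chosen below in terms of $C_1$ and $\Lambda$, and $\tau_0$ is chosen last.

*The update.* Whenever $\Psi(v)\le\tau$, Jensen's inequality shows that the mean of $v$ is at most $t_*$. That is,

$$u\le t_*+D/n. \tag{4.8}$$

Note that $\sqrt\tau/n\le C\omega\tau^{-1/2}$. Hence, after the update, $u\le\beta(1+2\omega)$ and $D\le\beta C_1\sqrt\tau$. The update does not increase $P$.

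*The steps.* Suppose that a step is taken while $P\le C_2\tau^{3/4}$. Then $\tau<\Psi\le n\psi(u)+P$, so $\psi(u)\ge(1-C_2\tau^{-1/4})\psi(t_*)$. By convexity,

$$u-1\ge(1-C_2\tau^{-1/4})\,\omega\ge\tfrac34\omega. \tag{4.9}$$

Lemma 4.5 thus applies to this step and to the earlier steps of the same outer iteration. In particular, $D\le(\beta C_1+C_0)\sqrt\tau$ before and after the step.

If $B\ge R/4$, then $P_+\le P$ by (4.6). Otherwise (4.4) gives $R\le2\bar R\le C\sqrt\tau$. Using $\alpha R\le\frac12$, we then get

$$P_+\le B\sqrt D+\frac{\alpha R^2}{64}\le C\sqrt{\beta C_1+C_0}\;\tau^{3/4}+C\sqrt\tau.$$

We choose $C_2$ so that the right-hand side is at most $C_2\tau^{3/4}$.

*The end of the outer iteration.* By (4.9) and the bound on $\alpha$, the most recent step ended with $u\ge t_*-C\omega\tau^{-1/4}$. Since then, $u$ has not decreased. Together with (4.8), this gives $|u-t_*|\le C\omega\tau^{-1/4}$.

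If $k=k_0$, then $D_0=0$ in (4.7), so the final value of $D$ is at most $C_0\sqrt\tau$.

If $k>k_0$, the estimate on $u$ also holds at the end of outer iteration $k-1$. Lemma 3.5 and (4.7) then give $T\ge L-C\tau^{-1/4}$. Condition (R-c) says that $\ln\beta\le(1-2\zeta)L$. For large $\tau_0$, it follows that

$$\beta e^{-(1-\zeta)T}\le\exp\bigl(-\zeta L+C\tau^{-1/4}\bigr)\le\gamma.$$

The final value of $D$ is therefore at most $(\gamma C_1+C_0)\sqrt\tau=C_1\sqrt\tau$. This completes the induction. ∎

### 4.3. Proof of the Main Theorem

We have seen that $N_k=0$ for $k<k_0$. Since $\ln t_*\le\omega$ and $\ln\beta\ge c\omega$, we have $k_0\le C$.

Let $f(t)=2K\Phi(\sqrt n\psi'(t))/\psi'(t)$. By (3.1) and Lemma 3.5, $\ln f$ is $(C/\omega)$-Lipschitz on $I$. Hence $f\asymp f(t_*)$ on $I$, and

$$N_*\asymp\omega f(t_*)\asymp K\Phi(\sqrt\tau).$$

Fix $k\ge k_0$ and consider the first $m\ge1$ steps of outer iteration $k$. Put

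$$\Sigma_m=\sum_{j<m}\frac{\Phi(\bar R_j)}{\Phi(R_j)}=\sum_{j<m}K\alpha_j\Phi(\bar R_j)=\sum_{j<m}f(u_j)(u_j-u_{j+1}).$$

This is a Riemann sum with mesh $O(\omega\tau^{-1/2})$. By Lemma 4.6 and (4.9), its range exceeds $[t_*,\beta t_*]$ by at most $O(\omega\tau^{-1/4})$ at either end. If $k>k_0$ and the inner loop is complete, both endpoints agree with those of $[t_*,\beta t_*]$ up to this error. Therefore

$$\Sigma_m\le(1+C\tau^{-1/4})N_*,\qquad\text{and}\qquad \Sigma_{N_k}=(1+O(\tau^{-1/4}))N_*\quad\text{if }k>k_0. \tag{4.10}$$

*Upper bound.* Let $\chi=1/(16\nu^2)$ and $y_j=\max\{0,\,1-\bar R_j^2/R_j^2\}$. By (3.1) and (4.4),

$$1-y_j\le\frac{\Phi(\bar R_j)}{\Phi(R_j)},\qquad y_j\le\frac{B_j^2}{R_j^2}. \tag{4.11}$$

Put $\hat R_j=\bar R_j/\sqrt{1-\chi}$. The numbers $y_j-\chi$ and $R_j-\hat R_j$ have the same sign, and $W$ is increasing. So (4.6) yields

$$4K(P_j-P_{j+1})\ge W(R_j)(y_j-\chi)\ge W(\hat R_j)(y_j-\chi).$$

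Combining this with (4.11) and summing, we obtain

$$(1-\chi)m\le\Sigma_m+4K\sum_{j<m}\frac{P_j-P_{j+1}}{W(\hat R_j)}.$$

The weights $1/W(\hat R_j)$ increase with $j$, because $u_j$ decreases. Summation by parts therefore bounds the last term by

$$\frac{4K\max_jP_j}{W(\hat R_{m-1})}\le CK\tau^{3/4}\,\frac{\Phi(\sqrt\tau)}\tau\le C\tau^{-1/4}N_*.$$

With (4.10), this shows that the inner loop terminates and proves the upper bound in (4.2).

*Lower bound.* Concavity of $\psi'$ gives $\max\{r_i,0\}\ge\psi'(u)(v_i-1)/(u-1)$ for every $i$. Hence

$$R\ge\frac1{\sqrt n}\sum_i\max\{r_i,0\}\ge\bar R\Bigl(1-\frac D{n(u-1)}\Bigr)\ge(1-C\tau^{-1/2})\bar R.$$

By (3.1), each term of $\Sigma_{N_k}$ is at most $1+C\tau^{-1/2}$. The lower bound now follows from (4.10). ∎

The proof uses neither (EKF-d) nor any of the conditions that define SKFs.

## 5. Determining iteration counts for specific EKFs

In this section $\theta$ and $\lambda$ are fixed, $\tau=\lambda n$ and $n\to\infty$. The kernels have the form

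$$\psi(t)=\frac{t^{p+1}-1}{p+1}+\psi_b(t),\qquad p\in[0,1].$$

Their names and their eligibility are taken from [3, Section 5]. The kernel is fixed unless stated otherwise, and constants may depend on it. In Sections 5.1 and 5.2 we assume (3.2), which is automatic for $p=1$.

### 5.1. EKFs with rational or logarithmic barrier term

Let $q>1$ and $A=\int_{t_*}^{\beta t_*}\psi'(t)^{1/q}dt$. For the three kernels of Table 1, solving $-\psi'(\rho)=2\sigma$ as $\sigma\to\infty$ gives, respectively,

$$\Phi(\sigma)\sim q(2\sigma)^{1+1/q},\qquad \Phi(\sigma)\sim(2q\sigma)^{1+1/q},\qquad \Phi(\sigma)\sim4\sigma^2.$$

For the first two, $\nu\to q$. Substitution into (4.1) gives the table, except for the factor in its last row, which is Proposition 5.1.

| Kernel | $\psi_b(t)$ | $N_*/K\sim$ | Limiting upper factor | Order in $n$ per update in [3] |
|---|---|---|---|---|
| $\psi_{p_1}$ | $\frac{t^{1-q}-1}{q-1}$ | $2qA(2\sqrt n)^{1+1/q}$ | $\frac{16q^2}{16q^2-1}$ | $n^{\frac{p+q}{q(p+1)}}$ |
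| $\psi_{p_2}$ | $\frac{t^{1-q}-1}{q(q-1)}-\frac{q-1}q(t-1)$ | $2A(2q\sqrt n)^{1+1/q}$ | $\frac{16q^2}{16q^2-1}$ | $n^{\frac{q+1}{2q}}$, for $p=1$ only |
| $\psi_{p_3}$ | $-\ln t$ | $8n(\psi(\beta t_*)-\lambda)$ | $1$ | $n$ |

*Table 1. Steps per outer iteration under (3.2).*

For $p<1$, the kernel $\psi_{p_2}$ is the nonstandard EKF of [3, Remark 5.1]. For $\psi_{p_1}$ with $p<1$, inequality (3.2) reads

$$t_*^{\,p+q}<\frac{\beta-\beta^{-q}}{\beta-\beta^p}.$$

It holds, for example, when $p=0$, $q=2$, $\theta=3/4$ and $\tau=n/20$. In that case the earlier bound $O(Kn)$ is replaced by $\Theta(Kn^{3/4})$, and the counts on any two problems agree within a factor $64/63+o(1)$.

**Proposition 5.1.** *For $\psi_{p_3}$, under (3.2), we have $N_k\sim N_*$ uniformly over all problems and all $k>k_0$.*

*Proof.* Here $\Phi(\sigma)\ge\rho(\sigma)^{-2}\ge4\sigma^2$. By (4.3), every component of $\alpha^2d_xd_s$ is at least $-K\alpha^2R^2/2\ge-\alpha/8$. Thus

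$$(v_+)_i^2\ge v_i^2+\alpha\bigl(\tfrac78-v_i^{p+1}\bigr).$$

Since $\alpha\le1/(p+1)$, the right-hand side increases for $v_i\ge7/8$. By induction, $v\ge\frac78\mathbf e$ throughout.

Hence $B^2\le CD\le C\sqrt\tau$, and $y_j=O(\tau^{-1/2})$ in (4.11). Summing the first inequality of (4.11) and using (4.10) gives $N_k\le(1+o(1))N_*$. The matching lower bound is part of Theorem 4.1. ∎

Theorem 4.1 is uniform in the kernel. It therefore also applies to a dimension-dependent choice that gives the familiar order $\sqrt n\ln n$.

**Corollary 5.2.** *For $\psi_{p_2}$ with $p=1$ and $q=\frac12\ln n$, and for any fixed $\theta$ and $\lambda$,*

$$N_k\sim2e\,(1+2\kappa)(\beta-1)\bigl(1+\sqrt{2\lambda}\bigr)\sqrt n\,\ln n$$

*uniformly over all problems and all $k>k_0$.*

*Proof.* For $t\ge1$ we have $1\le\psi''(t)\le2$ and $\psi'(t)=t-1+(1-t^{-q})/q$. So $t_*\to1+\sqrt{2\lambda}$, and regularity holds with a fixed $\Lambda$ for large $n$.

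For $t\le\rho(1)$ we have $t^{-q}/q\ge|\psi'(t)|-1\ge|\psi'(t)|/2$. Hence $\nu\ge q/2\to\infty$.

Finally, $\Phi(\sigma)=(2q\sigma)^{1+1/q}(1+O(1/\sigma))$ uniformly in $q$. Substitute this into (4.1), and use $(2q\sqrt n)^{1/q}\to e$ and $A\sim(\beta-1)t_*$. ∎

### 5.2. EKFs with exponential barrier term

For $q\ge1$, the kernels $\psi_{e_1},\psi_{e_2},\psi_{e_3}$ have the barrier terms

$$\frac{e^{t^{-q}-1}-1}q,\qquad -\int_1^te^{z^{-q}-1}dz,\qquad \frac{e^{t^{-q}-1}-1}{2q}-\frac{\ln t}2.$$

**Corollary 5.3.** *For each of these kernels and each $p\in[0,1]$, under (3.2),*

$$N_k\sim4q\,(1+2\kappa)(\beta-1)\,t_*\sqrt n\,\Bigl(\frac{\ln n}2\Bigr)^{1+1/q}$$

*uniformly over all problems and all $k>k_0$.*

*Proof.* As $t\to0$, we have $\ln|\psi'(t)|\sim t^{-q}$ and $t\psi''(t)/|\psi'(t)|\sim qt^{-q}$. Hence $\nu\to\infty$ and $\Phi(\sigma)\sim2q\sigma(\ln\sigma)^{1+1/q}$. Apply Theorem 4.1. ∎

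The corresponding bound in [3] has order $Kn^{\frac1{p+1}}(\ln n)^{1+1/q}$. It does not cover $\psi_{e_2}$ with $p<1$.

### 5.3. Sharpness of the stability inequality

Consider the two monotone problems

$$\text{(I)}\quad M=\operatorname{diag}(1,\dots,1),\ \ \mathbf q=0;\qquad\quad \text{(II)}\quad M=\operatorname{diag}(1,0,\dots,0),\ \ \mathbf q=(0,1,\dots,1)^T.$$

Start both at $x^0=s^0=\mathbf e$, and run the Algorithm without the test $n\mu\ge\varepsilon$.

**Theorem 5.4.** *Fix an EKF $\psi$, $\theta$ and $\lambda$ such that $\psi'(\beta t_*)<\beta\psi'(t_*)$. Let $\tau=\lambda n$ and $b=\varrho(\tau)$. On problem (I), $N_k\sim N_*$ for $k>k_0$. On problem (II), for all large $n$,*

$$\liminf_{k\to\infty}\frac{N_1+\dots+N_k}k\ge cK\,\frac{b\,\Phi(\psi'(b))}{\psi'(b)},$$

*where $c>0$ depends only on $\psi$, $\theta$ and $\lambda$.*

The proof is in the Appendix. For $\psi_{p_1}$ and $\psi_{p_2}$, the right-hand side has order $Kn^{\frac{p+q}{q(p+1)}}$. For the exponential kernels, it is at least $cKn^{\frac1{p+1}}$. When $p<1$, each of these exceeds $N_*$ by a power of $n$. For these families, (3.2) thus marks the boundary of data independence, apart from the case of equality.

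## 6. Concluding remarks

With a central start, the default steplength and regular parameters with a large threshold, the length of a run can be predicted from the inputs $\psi,n,\kappa,\theta,\tau$ and $\mu^0/\varepsilon$ alone. After the initial phase, the prediction is asymptotically exact for the logarithmic and exponential families above. For every EKF it is asymptotically correct within a factor $16/15$. In this range, the growth exponent of the kernels in Section 5 affects only the constant, and the nonstandard kernels of [3] have the same order as their standard counterparts.

Several questions remain. We do not know whether the factor $16q^2/(16q^2-1)$ for rational barriers can be replaced by $1$. We have not treated starting points off the central path, thresholds much smaller than $\theta^2n$, or equality in (3.2). Our results also say nothing about steplengths found by line search.

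## Appendix A. Proof of Theorem 5.4

On problem (I), $d_x=d_s$. So $v=u\mathbf e$, $D=P=0$ and $R=\bar R$ throughout. Condition (R-c) was needed only to bound $D$. Hence (4.10) holds, and $N_k=\Sigma_{N_k}\sim N_*$.

On problem (II), $v=(u,z,\dots,z)$, and a step acts by

$$u_+=S(u),\qquad z_+^2=z^2-\alpha z\psi'(z).$$

For $z>1$ we have $\alpha\psi'(z)\le z-1$, so $1<z_+<S(z)$. Thus $1<z<u$ from the first step on.

Choose $t_1\in(1,t_*)$ with $\Gamma=\beta\psi'(t_1)/\psi'(\beta t_1)>1$. By (EKF-d),

$$\beta\psi'(t)\ge\Gamma\psi'(\beta t)\qquad\text{for }t\ge t_1. \tag{A.1}$$

In particular, $\psi'(t)/t\to0$ as $t\to\infty$. Note also that every outer iteration ends with $u\le b$.

*Some outer iteration $k\ge k_0$ ends with $z<t_1$.* Let $\ell=\int_z^udt/\psi'(t)$, which is positive after the first step. Concavity gives $\psi'(S(t))\le\psi'(t)S'(t)$. Hence a step satisfies

$$\ell_+\ge\int_z^u\frac{S'(t)}{\psi'(S(t))}\,dt\ge\ell.$$

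By (A.1), an update made with $z\ge t_1$ multiplies $\ell$ by at least $\Gamma$. If the claim were false, $\ell$ would tend to infinity. But $\ell\le\int_{t_1}^bdt/\psi'(t)$ would then hold at the end of every outer iteration $k\ge k_0$, a contradiction.

*Every such outer iteration ends with $u\ge c_1b$.* A step lowers each $v_i$ by at most $\alpha r_i$. So it lowers $\Psi$ by at most $\alpha R^2\le R/2$. Since $v\ge\mathbf e$, we have $R^2\le2\psi''(1)\Psi$, and updates increase $\Psi$. Therefore $\Psi\ge\tau-C\sqrt\tau$ from the first step on.

If $z<t_1$ and $n$ is large, it follows that

$$\psi(u)\ge\tau-C\sqrt\tau-n\psi(t_1)\ge c_1\tau$$

for a constant $c_1\in(0,1)$. By convexity, $u\ge1+c_1(b-1)\ge c_1b$.

*The inequality $u\ge c_1b$ persists.* Suppose that it holds before an update. If the outer iteration ends with $z<t_1$, the previous paragraph applies.

Otherwise $z$ stays in $[t_1,\beta\varrho(2\lambda)]$ during the steps, and each step lowers it by at least $\alpha\psi'(t_1)/2$. So the steplengths sum to $O(1)$, and the steps lower $u$ by $O(\psi'(\beta b))=o(b)$ in total. The update raised $u$ by at least $(\beta-1)c_1b$. Thus $u\ge c_1b$ at the end, provided $n$ is large.

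*Counting the steps.* From some time on, $u$ remains in $[c_1b,\beta b]$. On this interval $\psi'(u)\asymp\psi'(b)$, by monotonicity and concavity. Since $R\ge\psi'(u)$, inequality (3.1) shows that a step lowers $u$ by at most

$$\frac{C\psi'(b)}{K\Phi(\psi'(b))}.$$

Each update raises $u$ by at least $(\beta-1)c_1b$. As $u$ stays bounded, the stated lower bound on the average of $N_k$ follows. ∎
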